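\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsfonts,bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bGa}{\bm{\Gamma}}
\newcommand{\bDe}{\bm{\Delta}}
\newcommand{\bSi}{\bm{\Sigma}}

\begin{document}
\title{Nearly sequence-optimal regret for online semi-definite programming and its applications}
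\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nearly sequence-optimal online semi-definite programming}
\institute{}
\maketitle

\begin{abstract}
We study online semi-definite programming (OSDP) over $N\times N$ matrices with bounded diagonal and bounded $\bGa$-trace norm. Liu, Moridomi, Hatano and Takimoto proved a worst-case regret bound for this problem under sparse losses. We give a deterministic algorithm that keeps their bound up to a constant and whose regret, for every $\bGa$ and every sequence of symmetric losses, is also at most $O(\ln^{7/2}N)$ times the empirical Rademacher complexity of that sequence. It needs no sparsity, no bound on the losses and no horizon. No regret bound that ignores the signs of the losses can be smaller than this complexity, and a factor $\Omega(\sqrt{\ln N})$ cannot be avoided. The result extends to any finite family of packing constraints. For online matrix completion with side information, it gives regret within a polylogarithmic factor of the best guarantee available to a learner who knows all queries in advance.
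\end{abstract}

\section{Introduction}
Online semi-definite programming (OSDP) \cite{hks} is a repeated game on a convex set $\cK$ of $N\times N$ positive semi-definite matrices. In round $t$ the learner picks $\bW_t\in\cK$, sees a symmetric loss matrix $\bL_t$ and pays $\bW_t\bullet\bL_t=\Tr(\bW_t\bL_t)$. Its performance is measured by
\[
\Reg_T=\sum_{t=1}^T\bW_t\bullet\bL_t-\min_{\bW\in\cK}\sum_{t=1}^T\bW\bullet\bL_t .
\]
Liu, Moridomi, Hatano and Takimoto \cite{liu} introduced the decision set
\begin{equation}\label{eq:KG}
\cK_{\bGa,\beta,\tau}=\{\bW\succeq0:\ \bW_{ii}\le\beta\text{ for all }i,\ \Tr(\bGa\bW\bGa)\le\tau\},
\end{equation}
in which a positive definite matrix $\bGa$ carries side information. Their main theorem concerns losses of entrywise $\ell_1$ norm at most $g$. With its parameters tuned, it states that follow-the-regularized-leader (FTRL) with a log-determinant regularizer has regret
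\begin{equation}\label{eq:old}
O\big(g\sqrt{\beta\rho\tau T}\big),\qquad \rho=\max_{i,j}|(\bGa^{-2})_{ij}| .
\end{equation}

This bound depends on the losses only through $g$ and on $\bGa$ only through $\rho$, and it can be too large by a power of $N$. A finer benchmark is the \emph{empirical Rademacher complexity}
\begin{equation}\label{eq:rad}
\Rad_T=\Ex_\xi\max_{\bW\in\cK}\sum_{t=1}^T\xi_t\,\bW\bullet\bL_t ,
\end{equation}
where the $\xi_t$ are independent uniform signs. Every algorithm has regret at least $\Rad_T$ on one of the sequences $\pm\bL_1,\dots,\pm\bL_T$, so a bound of this order is called sequence-optimal \cite{zigzag}. We show that one algorithm comes within a polylogarithmic factor of it on all sequences at once. Our contributions are the following.
\begin{itemize}
\item For every $\bGa,\beta,\tau$ and all symmetric losses we obtain (Theorem~\ref{th:main})
\begin{equation}\label{eq:new}
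\Reg_T=O\Big(\min\Big\{\sqrt{\beta\rho\tau\textstyle\sum_t\|\vect(\bL_t)\|_1^2},\ \ \ln^{7/2}(2N)\,\Rad_T\Big\}\Big).
\end{equation}
The first term recovers \eqref{eq:old}. The second term is the new one. Its logarithmic factor does not involve $T$, $\bGa$ or the scale of the losses, and it cannot be lowered below order $\sqrt{\ln N}$. In particular, \eqref{eq:new} determines the minimax regret, up to this factor, for every $\bGa$ and every loss space closed under negation.
\item For online matrix completion (OMC) with side information we keep the mistake bound of \cite{liu}, without knowing the margin, and add bounds in terms of the Rademacher complexity of the entries actually queried. For online similarity prediction we allow an arbitrary batch of queries in each round.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the algorithm and its analysis. Sections~\ref{sec:omc} and~\ref{sec:sim} treat the applications. Two known lemmas are collected in the appendix.

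\section{Related work}
\textbf{Worst-case bounds for OSDP} were proved with the matrix entropy by Hazan, Kale and Shalev-Shwartz \cite{hks}. Christiano \cite{christiano} and Moridomi, Hatano and Takimoto \cite{moridomi} saved a logarithmic factor with the log-determinant, and \cite{liu} extended this to general $\bGa$. We know of no later published improvement of \eqref{eq:old}.

\textbf{Sequence-optimal regret} was studied by Foster, Rakhlin and Sridharan \cite{zigzag}. For the unit ball of a norm they relate the best ratio of regret to Rademacher complexity to martingale decoupling (UMD) inequalities, which are available for $\ell_p$, group and Schatten norms. In \cite{burkholder} they give an efficient method for the trace-norm ball. These results do not cover \eqref{eq:KG}. When only the diagonal is constrained, the relevant norm is essentially the max norm, and their estimate for atomic norms gives a ratio polynomial in $N$. See also Remark~\ref{rem:type}.

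\textbf{Online matrix completion} with a margin was analysed in \cite{hpp}, and with side information in \cite{hpt}. The mistake bound $O(\widehat{\mathcal D}\gamma^{-2}\ln(m+n))$ of \cite{hpt} was improved to $O(\widehat{\mathcal D}\gamma^{-2})$ in \cite{liu}. Regret of the order of the Rademacher complexity is attainable when the queries are known in advance \cite{cbs}. Similarity prediction on graphs is studied in \cite{gentile}.

\textbf{Our techniques} draw on several sources. Entropic regularization with a second-order correction appears in \cite{hk,sl}, and learning a preconditioner is the idea of AdaGrad \cite{adagrad}. Multipliers that grow multiplicatively are standard in online covering \cite{bn,ekn}. Such arguments need monotone dual variables, which is a strong requirement for matrices \cite{esf}; an increasing solution of a different semi-definite program is maintained in \cite{ntu}. We replace monotonicity by the dyadic decomposition of Rademacher and Menshov, which Price and Xun \cite{px} applied to Oja's algorithm. The main new step, Lemma~\ref{lem:price}, feeds the dyadic increments back into the regularizer, so that they stay small for all constraints simultaneously.

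\section{Preliminaries}\label{sec:prelim}
We write $\bE$ for the identity matrix, $\be_i$ for the standard basis vectors, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms. Let $\|\vect(\bL)\|_1=\sum_{i,j}|\bL_{ij}|$, and let $\|x\|_{\bX}=\sqrt{x^\top\bX x}$ for $\bX\succeq0$. Inequalities between vectors are coordinatewise. For a nonnegative vector $d$ put $|d|=\sum_kd_k$, and for positive vectors put $\KL(d,d')=\sum_k(d_k\ln(d_k/d'_k)-d_k+d'_k)$.

\subsection{OSDP with packing constraints}
Let $\bA_1,\dots,\bA_r\succeq0$ have a positive definite sum. They define the \emph{packing set}
\[
\cK=\{\bW\succeq0:\ \bA_k\bullet\bW\le1\text{ for all }k\in[r]\}.
\]
The set \eqref{eq:KG} is the case $r=N+1$, with constraints $\be_i\be_i^\top/\beta$ and $\bGa^2/\tau$. We use closed sets, which does not affect the best comparator loss. Losses may be indefinite, as they are in the applications in \cite{liu}. Define
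\[
\bA(d)=\sum_kd_k\bA_k,\qquad\omega(\bS)=\max_{\bW\in\cK}\bS\bullet\bW .
\]
The function $\omega$ is nonnegative and monotone in the semi-definite order. A small multiple of $\bE$ is strictly feasible, so semi-definite duality gives
\begin{equation}\label{eq:dual}
\omega(\bS)=\min\{|q|:\ q\ge0,\ \bA(q)\succeq\bS\}.
\end{equation}
Our analysis goes through the \emph{square function}
\begin{equation}\label{eq:sigma}
\sigma_T=\sigma(\bL_1,\dots,\bL_T)=\inf_{p>0,\ |p|=1}\ \omega\Big(\sum_{t=1}^T\bL_t\bA(p)^{-1}\bL_t\Big)^{1/2}.
\end{equation}
By continuity, $p$ may have zero coordinates as long as $\bA(p)\succ0$. The square function is homogeneous, and it does not increase on passing to a subsequence. By Cauchy--Schwarz, $(\bL\bullet\bW)^2\le(\bA(p)\bullet\bW)(\bL\bA(p)^{-1}\bL\bullet\bW)$, and hence
\begin{equation}\label{eq:oneround}
|\bL_t\bullet\bW|\le\sigma_t\qquad(\bW\in\cK).
\end{equation}
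For $\cK=\cK_{\bGa,\beta,\tau}$ put $\theta_T=(\beta\rho\tau\sum_{t\le T}\|\vect(\bL_t)\|_1^2)^{1/2}$, and for other packing sets put $\theta_T=\infty$. Then $\sigma_T\le\theta_T$. To see this, take $\bA(p)=\bGa^2/\tau$ and expand the trace to get $\Tr(\bW\bL\bGa^{-2}\bL)\le\beta\rho\|\vect(\bL)\|_1^2$.

\subsection{OMC with side information}\label{sec:omcdef}
In round $t$ the learner receives $(i_t,j_t)\in[m]\times[n]$, predicts $\hat y_t\in\{-1,1\}$ and then sees the label $y_t\in\{-1,1\}$. Let $M$ be the number of mistakes. The side information consists of positive definite matrices $\bm M$ and $\bm N$ of orders $m$ and $n$, and a number $\widehat{\mathcal D}>0$. Following \cite{hpt,liu}, put $\mathcal R_{\bm M}=\max_i(\bm M^{-1})_{ii}$, define $\mathcal R_{\bm N}$ likewise, and let
\begin{equation}\label{eq:gamma}
\bGa=\begin{bmatrix}\sqrt{\mathcal R_{\bm M}\bm M}&0\\0&\sqrt{\mathcal R_{\bm N}\bm N}\end{bmatrix},
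\end{equation}
so that $\rho=1$. Our comparator class $\cX\subseteq[-1,1]^{m\times n}$ consists of the upper right $m\times n$ blocks of the matrices in $\cK_{\bGa,1,\widehat{\mathcal D}}$. It contains $\bm P\bm Q^\top$ whenever the rows of $\bm P$ and $\bm Q$ have norm at most one and
\[
\mathcal R_{\bm M}\Tr(\bm P^\top\bm M\bm P)+\mathcal R_{\bm N}\Tr(\bm Q^\top\bm N\bm Q)\le\widehat{\mathcal D},
\]
as the Gram matrix of these rows shows. Thus it contains the class of \cite{liu}. The hinge loss of $\bX$ at margin $\gamma$ is $\mathrm{hloss}(\bX,\gamma)=\sum_t\max\{0,1-y_t\bX_{i_tj_t}/\gamma\}$.

\section{Algorithm for OSDP with packing constraints and regret bound}\label{sec:main}
Fix a packing set $\cK$, and put
\[
\ell=40+2\lceil\log_2(Nr)\rceil,\qquad\bJ=\frac1N\Big(\sum_k\bA_k\Big)^{-1}\in\cK .
\]
Since $(40+2a)^5\le40^52^a$ for $a\ge0$ and $3\cdot40^5<2^{40}$, we have
\begin{equation}\label{eq:ell}
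3Nr\ell^5<2^\ell,\qquad\ln(2eNr\ell^4)\le\ell .
\end{equation}
For multipliers $d\ge\bm 1/r$ we use the preconditioned entropy
\[
R_d(\bW)=\Tr f(\bX_d(\bW)),\qquad \bX_d(\bW)=\bA(d)^{1/2}(\bW+\bJ)\bA(d)^{1/2},
\]
where $f(x)=x\ln(Nrx)$. The matrix $\bV_d(\bW)=\bA(d)^{-1/2}\bX_d(\bW)^{1/2}$ satisfies $\bV_d(\bW)\bV_d(\bW)^\top=\bW+\bJ$. We also need
\begin{align*}
\bDe_d(\bW,\bW')&=(\bV_d(\bW)-\bV_d(\bW'))(\bV_d(\bW)-\bV_d(\bW'))^\top,\\
\bG_t(d)&=\bL_t(\bA(d)-\bL_t)^{-1}\bL_t\qquad\text{for $d>0$ with }\bA(d)\succ\bL_t,\\
\Psi_c(\bS)&=\max_{\bY\in\cK}\{\bS\bullet\bY+2\ell|c|-R_c(\bY)\}\qquad\text{for }c\ge\bm1/r .
\end{align*}

The idea is as follows. FTRL with regularizer $R_d$ and corrections $\bG_t(d)$ has regret of order $\ell|d|+\omega(\sum_t\bG_t(d))$. The best $d$ depends on the whole sequence, so Algorithm~\ref{alg:base} learns it, charging each correction at a \emph{price} $\bY_t\in\cK$. To compete with a fixed $d$, all prices must lie below one matrix in a small multiple of $\cK$. A second vector of multipliers $c_t$, updated at \emph{checkpoints} $t_1<t_2<\cdots$, enforces this. For an integer $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit set to zero.

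\begin{algorithm}[t]
\caption{OSDP for sequences with $\sigma_T<1$}\label{alg:base}
\begin{algorithmic}[1]
\STATE Set $d_0=c_0=c_1=\bm1/r$, $\bS_0=0$, $j=t_0=0$ and $\Phi_0=\Psi_{c_0}(0)$, with maximizer $\bY_0$.
\FOR{$t=1,2,\dots$}
\STATE Predict $\bW_t=\argmin_{\bW\in\cK}\{R_{d_{t-1}}(\bW)+(\bS_{t-1}+\sum_{s<t}\bL_s)\bullet\bW\}$ and receive $\bL_t$.
\STATE Let $d_t$ minimize $\Psi_{c_t}(\bS_{t-1}+\bG_t(d))+\ell\,\KL(d,d_{t-1})$ over $d>0$ with $\bA(d)\succ\bL_t$.
\STATE Set $\bS_t=\bS_{t-1}+\bG_t(d_t)$ and $\Phi_t=\Psi_{c_t}(\bS_t)$, with maximizer $\bY_t$.
\IF{$\Phi_t\ge\Phi_{t_j}+1/(Nr)$}
\STATE Increase $j$ by one. Set $t_j=t$ and $\bDe^{(j)}=\bDe_{c_t}(\bY_t,\bY_{t_{j^-}})$.
\STATE Set $c_{t+1,k}=c_{t,k}\big(1+\bA_k\bullet\bDe^{(j)}/(8\ell^2)\big)$ for all $k\in[r]$.
\ELSE
\STATE Set $c_{t+1}=c_t$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} removes the assumption on the scale by doubling, and falls back on the method of \cite{liu} when that has the better bound. It tracks $\mu_t=\min\{\ell^3\sigma_t,\theta_t\}$, computed from all losses seen so far. A round requires a constant number of convex programs of size polynomial in $N$, $r$ and $t$. As in \cite{liu}, we take them to be solved exactly.

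\begin{algorithm}[t]
\caption{OSDP for arbitrary sequences}\label{alg:main}
\begin{algorithmic}[1]
\STATE Predict any element of $\cK$ until a round reveals $\mu_t>0$.
\LOOP
\STATE Begin an epoch with budget $B=2\mu_t$, where $t$ is the latest round played.
\STATE Play a new copy of Algorithm~\ref{alg:base} on the losses $\ell^3\bL_t/B$ until a round reveals $\ell^3\sigma_t\ge B$.
\STATE If $\theta_t<B$, play a new copy of the FTRL of Lemma~\ref{lem:logdet} until a round reveals $\theta_t\ge B$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
For every packing set $\cK$, every $T$ and all symmetric $\bL_1,\dots,\bL_T$, Algorithm~\ref{alg:main} satisfies
\[
\Reg_T\le334\min\{\ell^3\sigma_T,\theta_T\},\qquad\text{and}\qquad\sigma_T\le10\sqrt{\ln(er)}\,\Rad_T .
\]
Hence $\Reg_T=O\big(\ln^3(2Nr)\sqrt{\ln(2r)}\,\Rad_T\big)$. For $\cK=\cK_{\bGa,\beta,\tau}$, the bound \eqref{eq:new} holds with an absolute constant.
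\end{theorem}

For every admissible $p$ in \eqref{eq:sigma} we have $\omega(\bA(p))\le1$, and therefore
\begin{equation}\label{eq:spectral}
\sigma_T\le\Big\|\sum_t\big(\bA(p)^{-1/2}\bL_t\bA(p)^{-1/2}\big)^2\Big\|_{\rm op}^{1/2}.
\end{equation}
So the theorem competes with the best preconditioner $\bA(p)$ in hindsight.

\begin{example}
Take $\bGa=\bE$, $\beta=1$ and $\tau=N$. Let each $\bL_t$ vanish outside one $k\times k$ principal submatrix, fixed but unknown to the learner, where it equals $g/k^2$ times a symmetric Hadamard matrix. Then $\|\vect(\bL_t)\|_1=g$. Letting $p$ tend to the uniform distribution on these $k$ indices gives $\sigma_T\le g\sqrt{T/k}$. For $k=\sqrt N$, our regret is $gN^{-1/4}\sqrt T$ up to logarithms. The bound \eqref{eq:old} is $gN^{1/2}\sqrt T$, and the spectral bound $\tau\|\sum_t\bL_t^2\|_{\rm op}^{1/2}$ for the enclosing trace-norm ball \cite{burkholder} is $gN^{1/4}\sqrt T$.
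\end{example}

We prepare the proof with five lemmas. The first describes the regularizer.

\begin{lemma}\label{lem:reg}
Let $\bm1/r\le d\le d'$ and $\bW,\bW'\in\cK$, and put $\bDe=\bDe_d(\bW,\bW')$.
\begin{itemize}
\item[(a)] $0\le R_d(\bW)\le R_{d'}(\bW)$. If $|d'|\le\ell^4$, then also $R_d(\bW)\le2\ell|d|$ and $R_{d'}(\bW)-R_d(\bW)\le2\ell(|d'|-|d|)$.
\item[(b)] $R_d$ is strictly convex. If $F-R_d$ is affine and $\bW$ minimizes $F$ over a convex subset of $\cK$ containing $\bW'$, then $F(\bW')-F(\bW)\ge\bA(d)\bullet\bDe$.
\item[(c)] $\bA_k\bullet\bDe\le8$ for all $k$, and $\|x\|_{\bW+\bJ}\le\|x\|_{\bW'+\bJ}+\|x\|_{\bDe}$ for all $x$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) From $d\ge\bm1/r$ we get
\begin{equation}\label{eq:floor}
\bA(d)^{-1}\preceq Nr\bJ .
\end{equation}
Also $\Tr\bX_d(\bW)\le2|d|$, so the eigenvalues of $\bX_d(\bW)$ lie in $[1/(Nr),2|d|]$. On this interval $0\le f(x)/x\le f'(x)=\ln(eNrx)$, and $f'(x)\le\ell$ if $|d|\le\ell^4$, by \eqref{eq:ell}. This gives both bounds on $R_d(\bW)$.

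The matrix $\tilde\bX(d)=(\bW+\bJ)^{1/2}\bA(d)(\bW+\bJ)^{1/2}$ has the same eigenvalues and is linear in $d$. At a point $z$ of the segment from $d$ to $d'$, the derivative of $R_z(\bW)$ in the direction $d'-d$ is $f'(\tilde\bX(z))\bullet\tilde\bX(d'-d)$. The second factor is positive semi-definite with trace at most $2(|d'|-|d|)$. Integrating gives the other two bounds.

(b) Write $\bX=\bX_d(\bW)=\sum_ix_iu_iu_i^\top$ and $\bX'=\bX_d(\bW')=\sum_jy_jv_jv_j^\top$ in orthonormal eigenbases. The Bregman divergence of $R_d$ is
\[
\Tr\big(f(\bX')-f(\bX)-f'(\bX)(\bX'-\bX)\big)=\sum_{i,j}(u_i^\top v_j)^2\Big(y_j\ln\frac{y_j}{x_i}-y_j+x_i\Big).
\]
Since $\ln(y/x)\ge2(1-\sqrt{x/y})$, the last bracket is at least $(\sqrt{y_j}-\sqrt{x_i})^2$. The divergence is therefore at least $\|\bX'^{1/2}-\bX^{1/2}\|_F^2=\bA(d)\bullet\bDe$, which is positive for $\bW\ne\bW'$. First-order optimality of $\bW$ finishes the argument.

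(c) The first claim follows from $\bDe\preceq2(\bW+\bW'+2\bJ)$. The second is the triangle inequality for $\bV_d(\bW)^\top x$ and $\bV_d(\bW')^\top x$.
\qed
\end{proof}

The next three lemmas concern Algorithm~\ref{alg:base}. Let $P_t=\sum_{s\le t}\bY_s\bullet\bG_s(d_s)\ge0$ be the total charge.

\begin{lemma}\label{lem:mult}
The minimizer $d_t$ exists, is unique and satisfies $d_t\ge d_{t-1}$. If $d^*>0$, $1\le|d^*|\le\ell^4$ and $\bA(d^*)\succ\bL_s$ for all $s\le t$, then
\[
P_t+\frac\ell2|d_t|\le\sum_{s\le t}\bY_s\bullet\bG_s(d^*)+\ell^2|d^*| .
\]
\end{lemma}
\begin{proof}
The domain in line 4 is nonempty, open and convex. Matrix inversion is operator convex and order reversing, so $d\mapsto\bY\bullet\bG_t(d)$ is convex and nonincreasing for each $\bY\succeq0$. Thus the objective is strictly convex, and it does not increase when $d$ is replaced by the coordinatewise maximum of $d$ and $d_{t-1}$.

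On the part of the domain where $d\ge d_{t-1}$, the sublevel sets are compact. Indeed, $\Psi_{c_t}(\bS)-\bS\bullet\bJ$ is bounded below, and the $\KL$ term tends to infinity with $|d|$. Moreover, the identity
\[
\bG_t(d)=\bA(d)(\bA(d)-\bL_t)^{-1}\bA(d)-\bA(d)-\bL_t
\]
and $\bA(d)\succeq\bA(d_0)\succ0$ show that $\bG_t(d)\bullet\bJ\to\infty$ when $d$ approaches a point where $\bA(d)-\bL_t$ is singular. This proves the first claim.

The maximizer defining $\Psi_c(\bS)$ is unique, so it is the gradient of $\Psi_c$ at $\bS$. With $\phi_s(d)=\bY_s\bullet\bG_s(d)$, stationarity of $d_s$ therefore reads $\partial_k\phi_s(d_s)=-\ell\ln(d_{s,k}/d_{s-1,k})$. By convexity and $x\ln(x/y)\ge x-y$,
\begin{align*}
\phi_s(d_s)-\phi_s(d^*)&\le\ell\sum_k(d^*_k-d_{s,k})\ln\frac{d_{s,k}}{d_{s-1,k}}\\
&\le\ell\sum_kd^*_k\ln\frac{d_{s,k}}{d_{s-1,k}}-\ell(|d_s|-|d_{s-1}|).
\end{align*}
The sum over $s\le t$ is at most $\ell(|d^*|\ln(r|d_t|)-|d_t|+1)$. To conclude, use $|d^*|\ge1$ and
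\[
\ln(r|d_t|)=\ln(2r|d^*|)+\ln\frac{|d_t|}{2|d^*|}\le\ell+\frac{|d_t|}{2|d^*|}-1 .
\]
\qed
\end{proof}

\begin{lemma}\label{lem:price}
Let $t\ge1$ and suppose that $\omega(\bS_{t-1})\le\ell^4$. Then
\begin{itemize}
\item[(a)] $\omega(\bS_t)\le\frac32P_t+\frac92\ell$;
\item[(b)] there is $\bar\bY\in\cK$ such that $\bY_s\preceq17\ell^4\,\bar\bY$ for all $s\in[t]$.
\end{itemize}
\end{lemma}
\begin{proof}
Both $c_s$ and $\bS_s$ are nondecreasing in $s$. Put $H_c=2\ell|c|-R_c$. By Lemma~\ref{lem:reg}(a), as long as $|c|\le\ell^4$, the function $H_c$ takes values in $[0,2\ell|c|]$ and is nondecreasing in $c$. Hence, whenever $0\le s\le u$ and $|c_u|\le\ell^4$,
\begin{gather}
\omega(\bS_u)\le\Phi_u\le\omega(\bS_u)+2\ell|c_u|,\label{eq:sandwich}\\
\Phi_u-\Phi_s\ge\Phi_u-\big(\bS_u\bullet\bY_s+H_{c_u}(\bY_s)\big)\ge\bA(c_u)\bullet\bDe_{c_u}(\bY_u,\bY_s)\ge0,\label{eq:move}
\end{gather}
where the middle inequality in \eqref{eq:move} is Lemma~\ref{lem:reg}(b).

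\emph{Size of the multipliers.} We show by induction on $u=0,\dots,t-1$ that rounds $1,\dots,u$ contain fewer than $2^\ell$ checkpoints and that
\begin{equation}\label{eq:csize}
|c_{u+1}|\le\frac43+\frac{\omega(\bS_u)}{6\ell}\le\ell^4 .
\end{equation}
This is clear for $u=0$. For $u\ge1$ the induction hypothesis gives $|c_u|\le\ell^4$, so $0\le\Phi_0\le\dots\le\Phi_u\le3\ell^5$. The potential grows by at least $1/(Nr)$ from one checkpoint to the next, so there are at most $3Nr\ell^5<2^\ell$ checkpoints. The lowest nonzero binary digit of a checkpoint index $j$ thus has at most $\ell$ possible positions. For a fixed position, the intervals $(j^-,j]$ are disjoint. By the update rule and \eqref{eq:move},
\[
8\ell^2(|c_{u+1}|-1)=\sum_{j:\,1\le t_j\le u}\bA(c_{t_j})\bullet\bDe^{(j)}\le\sum_{j:\,1\le t_j\le u}(\Phi_{t_j}-\Phi_{t_{j^-}})\le\ell\,\Phi_u .
\]
With \eqref{eq:sandwich} this gives $|c_{u+1}|\le1+\omega(\bS_u)/(8\ell)+|c_{u+1}|/4$, and \eqref{eq:csize} follows. In particular, \eqref{eq:sandwich} and \eqref{eq:move} hold for all $u\le t$.

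\emph{Part (a).} Evaluating the objective of $\Phi_{s-1}$ at $\bY_s$, and using $R_{c_s}\ge R_{c_{s-1}}$, we get
\[
\Phi_s-\Phi_{s-1}\le\bY_s\bullet\bG_s(d_s)+2\ell(|c_s|-|c_{s-1}|).
\]
Since $\Phi_0\le2\ell|c_0|$, summing and applying \eqref{eq:csize} yields
\[
\omega(\bS_t)\le\Phi_t\le P_t+2\ell|c_t|\le P_t+3\ell+\omega(\bS_t)/3 .
\]

\emph{Part (b).} Let $\bSi=\sum_{j:\,1\le t_j<t}\bDe^{(j)}$. By Lemma~\ref{lem:reg}(c) and $\ln(1+x)\ge x/2$ on $[0,1]$, we have for every $k$
\begin{equation}\label{eq:allk}
\frac{\bA_k\bullet\bSi}{16\ell^2}\le\ln\frac{c_{t,k}}{c_{1,k}}\le\ln(r\ell^4)\le\ell .
\end{equation}
Fix $1\le s<t$, and let $j\ge0$ be the largest index with $t_j\le s$. Then $\Phi_s-\Phi_{t_j}<1/(Nr)$. By \eqref{eq:move}, the matrix $\bDe=\bDe_{c_s}(\bY_s,\bY_{t_j})$ satisfies $\bA(c_s)\bullet\bDe\le1/(Nr)$. Hence $\bDe\preceq\bA(c_s)^{-1}/(Nr)\preceq\bJ$ by \eqref{eq:floor}. The chain $j,j^-,(j^-)^-,\dots$ reaches $0$ in at most $\ell$ steps. Let $C$ be the set of its nonzero members. Applying Lemma~\ref{lem:reg}(c) along the chain gives, for every $x$,
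\[
\|x\|_{\bY_s+\bJ}\le\|x\|_{\bJ}+\sum_{i\in C}\|x\|_{\bDe^{(i)}}+\|x\|_{\bY_0+\bJ}.
\]
By Cauchy--Schwarz, $\bY_s\preceq(\ell+2)(\bY_0+2\bJ+\bSi)$. So the single matrix $\bY_t+(\ell+2)(\bY_0+2\bJ+\bSi)$ dominates $\bY_1,\dots,\bY_t$. By \eqref{eq:allk}, its inner product with each $\bA_k$ is at most $1+(\ell+2)(3+16\ell^3)$, which is at most $17\ell^4$ because $\ell\ge40$.
\qed
\end{proof}

\begin{lemma}\label{lem:ftrl}
For every $\bW^*\in\cK$,
\[
\sum_{t=1}^T\bL_t\bullet(\bW_t-\bW^*)\le2\omega(\bS_T)+R_{d_T}(\bW^*)+8|d_T| .
\]
\end{lemma}
\begin{proof}
Let $F_t(\bW)=R_{d_t}(\bW)+(\bS_t+\sum_{s\le t}\bL_s)\bullet\bW$, so that $\bW_{t+1}$ minimizes $F_t$. Fix $t$ and put $\bG=\bG_t(d_t)$, $\bV=\bV_{d_{t-1}}(\bW_{t+1})$ and $\bU=\bV_{d_{t-1}}(\bW_t)-\bV$. Since $d_t\ge d_{t-1}$, Lemma~\ref{lem:reg} gives
\begin{align*}
&F_t(\bW_{t+1})-F_{t-1}(\bW_t)-(\bL_t+\bG)\bullet\bW_{t+1}\\
&\qquad\ge\bA(d_{t-1})\bullet\bU\bU^\top\ge\bA(d_t)\bullet\bU\bU^\top-8(|d_t|-|d_{t-1}|).
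\end{align*}
We have $\bW_t-\bW_{t+1}=\bU\bV^\top+\bV\bU^\top+\bU\bU^\top$. Completing the square,
\begin{align*}
&\bL_t\bullet(\bW_t-\bW_{t+1})-\bA(d_t)\bullet\bU\bU^\top\\
&\qquad=2\Tr(\bU^\top\bL_t\bV)-\Tr\big(\bU^\top(\bA(d_t)-\bL_t)\bU\big)\\
&\qquad\le\Tr(\bV^\top\bG\bV)=\bG\bullet(\bW_{t+1}+\bJ).
\end{align*}
Together these imply
\[
\bL_t\bullet\bW_t\le F_t(\bW_{t+1})-F_{t-1}(\bW_t)+\bG\bullet\bJ+8(|d_t|-|d_{t-1}|).
\]
Sum over $t$, and use $F_0\ge0$, $F_T(\bW_{T+1})\le F_T(\bW^*)$ and $\bS_T\bullet(\bW^*+\bJ)\le2\omega(\bS_T)$.
\qed
\end{proof}

\begin{proposition}\label{prop:base}
If $\sigma_T<1$, then Algorithm~\ref{alg:base} has regret at most $75\ell^3$.
\end{proposition}
\begin{proof}
Choose $p>0$ with $|p|=1$ such that $\bS^*=\sum_t\bL_t\bA(p)^{-1}\bL_t$ satisfies $\omega(\bS^*)\le1$. By \eqref{eq:dual} there is $q\ge0$ with $|q|\le1$ and $\bS^*\preceq\bA(q)$. For $\bm C=\bA(p+q)$ we get $\bL_t\bm C^{-1}\bL_t\preceq\bS^*\preceq\bm C$. Thus $(\bm C^{-1/2}\bL_t\bm C^{-1/2})^2\preceq\bE$, and so $\bL_t\preceq\bm C$. Put $d^*=4\ell(p+q)$. Then
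\[
4\ell\le|d^*|\le8\ell,\qquad\bA(d^*)-\bL_t\succeq2\ell\bA(p),\qquad\sum_{t\le T}\bG_t(d^*)\preceq\frac{\bS^*}{2\ell}.
\]
Suppose that $\omega(\bS_{t-1})\le\ell^4$, which holds for $t=1$. Lemmas~\ref{lem:mult} and~\ref{lem:price}(b) give
\begin{equation}\label{eq:charge}
P_t+\frac\ell2|d_t|\le17\ell^4\,\frac{\bar\bY\bullet\bS^*}{2\ell}+8\ell^3\le17\ell^3 .
\end{equation}
Lemma~\ref{lem:price}(a) then gives $\omega(\bS_t)\le26\ell^3\le\ell^4$. By induction, \eqref{eq:charge} holds for all $t\le T$. In particular $|d_T|\le34\ell^2\le\ell^4$. By Lemmas~\ref{lem:ftrl}, \ref{lem:price}(a) and~\ref{lem:reg}(a), the regret is at most
\[
3P_T+9\ell+(2\ell+8)|d_T|\le4.4\Big(P_T+\frac\ell2|d_T|\Big)+9\ell\le75\ell^3 .
\]
\qed
\end{proof}

The last lemma compares the square function with \eqref{eq:rad}. It uses random rounding into an intersection of ellipsoids, in the manner of \cite{nrt}.

\begin{lemma}\label{lem:rad}
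$\sigma_T\le10\sqrt{\ln(er)}\,\Rad_T$.
\end{lemma}
\begin{proof}
The function $\bW\bullet\sum_t\bL_t\bA(p)^{-1}\bL_t$ is continuous, convex in $p$ and linear in $\bW$, and $\cK$ is compact. By Sion's minimax theorem there is $\bW=\bV\bV^\top\in\cK$ such that $\bSi=\sum_t\bL_t\bW\bL_t$ satisfies
\[
|d|\,\Tr(\bA(d)^{-1}\bSi)\ge\sigma_T^2\qquad\text{for all }d>0 .
\]
Fix $\delta>0$, and let $d$ minimize $\Tr(\bA(d)^{-1}\bSi)+|d|$ over $d\ge\delta\bm1$. Put $\psi=\Tr(\bA(d)^{-1}\bSi)$ and $a_k=\bA_k\bullet\bA(d)^{-1}\bSi\bA(d)^{-1}$. Optimality gives $a_k\le1$, with equality if $d_k>\delta$. Hence $\psi=\sum_kd_ka_k\ge|d|-r\delta$, and so
\begin{equation}\label{eq:psi}
\sigma_T^2\le\psi(\psi+r\delta).
\end{equation}

Let $\bL_\xi=\sum_t\xi_t\bL_t$ and $\bU=\bA(d)^{-1}\bL_\xi\bV$. Put $\zeta=\|\bA(d)^{1/2}\bU\|_F$ and $\kappa=\max_k\|\bA_k^{1/2}\bU\|_F$. Then $\Ex\zeta^2=\psi$ and $\Ex\|\bA_k^{1/2}\bU\|_F^2=a_k\le1$. Lemma~\ref{lem:kk} with $s=2\ln(er)$ gives
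\[
\Ex\kappa\le r^{1/s}\sqrt{s-1}\le\sqrt{2e\ln(er)} .
\]
If $\kappa>0$, the two matrices $\bW_\pm=\frac14(\bU/\kappa\pm\bV)(\bU/\kappa\pm\bV)^\top$ lie in $\cK$ by the triangle inequality, and $\bL_\xi\bullet(\bW_+-\bW_-)=\Tr(\bU^\top\bL_\xi\bV)/\kappa=\zeta^2/\kappa$. Therefore
\[
\zeta^2\le\kappa\,\big(\omega(\bL_\xi)+\omega(-\bL_\xi)\big),
\]
and this also holds if $\kappa=0$, since then $\bU=0$. By Lemma~\ref{lem:kk} and Cauchy--Schwarz,
\[
\psi\le2(\Ex\zeta)^2\le4\,\Ex\kappa\cdot\Rad_T\le10\sqrt{\ln(er)}\,\Rad_T .
\]
Insert this in \eqref{eq:psi} and let $\delta\to0$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
In view of Lemma~\ref{lem:rad}, it remains to show $\Reg_T\le334\mu_T$. Fix a comparator in $\cK$. The sequences $\sigma_t$, $\theta_t$ and $\mu_t$ are nondecreasing, and $\sigma_t\le\mu_t$. By \eqref{eq:oneround}, round $t$ contributes at most $2\mu_t$ to the regret. An epoch with budget $B$ ends only when $\mu_t\ge B$. So the budgets at least double, and their sum is at most $4\mu_T$.

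Call a round \emph{closing} if it ends line 1, 4 or 5 of Algorithm~\ref{alg:main}. The other rounds of line 1 contribute nothing. In an epoch, the scaled losses of the non-closing rounds of line 4 have square function less than one, so these rounds contribute at most $75B$ by Proposition~\ref{prop:base}. The non-closing rounds of line 5 contribute at most $5B$ by Lemma~\ref{lem:logdet}. Over all epochs this is at most $320\mu_T$.

The closing round of line 1 costs at most $2\mu_T$. An epoch has at most two closing rounds. Each costs at most the next budget, or at most $2\mu_T$ in the last epoch. Closing rounds therefore add at most $(2+8+4)\mu_T$.
\qed
\end{proof}

\begin{remark}\label{rem:subset}
Suppose that predictions and comparators are restricted to a nonempty closed convex set $\cK'\subseteq\cK$. Minimize over $\cK'$ in line 3 of Algorithm~\ref{alg:base} and in Lemma~\ref{lem:logdet}, and start Algorithm~\ref{alg:main} in $\cK'$. The same proof gives the same bounds, with $\sigma_T$ and $\Rad_T$ still defined by $\cK$.
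\end{remark}

Next we show that little room is left. Part (a) is the argument of \cite{zigzag}, and part (b) uses a mistake tree \cite{littlestone}. For randomized algorithms, regret means expected regret.

\begin{proposition}\label{prop:lower}
Consider any algorithm.
\begin{itemize}
\item[(a)] For every $\cK$ and all $\bL_1,\dots,\bL_T$, its regret is at least $\Rad_T$ on one of the sequences $\pm\bL_1,\dots,\pm\bL_T$.
\item[(b)] For $\cK_{\bE,1,1}$ and $N=2^T$, there is a sequence on which $\Reg_T\ge T$ and $\Rad_T\le3\sqrt T$. The ratio is thus at least $\frac13\sqrt{\log_2N}$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) On the losses $\xi_t\bL_t$ the learner has expected loss zero, so its expected regret is $\Rad_T$.

(b) Index the coordinates by $x\in\{-1,1\}^T$, and draw $y$ uniformly from this set. Let $\bL_t$ be diagonal, with entry $-x_ty_t$ at $x$ if $x_s=y_s$ for all $s<t$, and entry $0$ otherwise. The learner has expected loss zero, while $\be_y\be_y^\top$ has loss $-T$. So some $y$ forces regret $T$. For every $y$, each diagonal entry of $\sum_t\xi_t\bL_t$ is within one of $-\sum_{s\le u}\xi_s$ for some $0\le u\le T$. Doob's inequality gives $\Rad_T\le1+2\sqrt T$.
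\qed
\end{proof}

\begin{corollary}
Let $\mathcal L=-\mathcal L$ be a nonempty bounded set of symmetric matrices, and let $\Rad_T(\mathcal L)$ be the supremum of \eqref{eq:rad} over $\mathcal L^T$. The minimax regret of $(\cK_{\bGa,\beta,\tau},\mathcal L)$ lies between $\Rad_T(\mathcal L)$ and $O(\ln^{7/2}(2N))\,\Rad_T(\mathcal L)$. The upper bound is attained without knowing $\mathcal L$.
\end{corollary}

\begin{remark}\label{rem:type}
Theorem~\ref{th:main} cannot be obtained from the spectral-norm or trace-norm ball by taking central sections and projections. Let $\cK=\cK_{\bE,1,N}$, with $N$ a power of two. The diagonal maps $\cK-\cK$ onto the cube. The diagonal in the orthonormal Hadamard basis, divided by $N$, maps it onto a body between the $\ell_1^N$ ball and twice that ball. The type 2 constant of $\ell_1^N$ is $\sqrt N$. That of the spectral norm of order $K$ is $O(\sqrt{\ln K})$ \cite{tj}, and it does not increase in subspaces or quotients. So a spectral-norm ball would need order $K=e^{\Omega(N)}$. Duality, applied to the cube, gives the same conclusion for a trace-norm ball.
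\end{remark}

\section{Application to OMC with side information}\label{sec:omc}
We use the reduction of \cite{hks,liu}. Run Algorithm~\ref{alg:main} on $\cK_{\bGa,1,\widehat{\mathcal D}}$, with $\bGa$ from \eqref{eq:gamma}, and let $\bW_t$ be its current prediction in round $t$. The queried entry is $\bW_t\bullet\bZ_t$, where $\bZ_t=\frac12(\be_{i_t}\be_{m+j_t}^\top+\be_{m+j_t}\be_{i_t}^\top)$. We consider two learners.
\begin{itemize}
\item The \emph{conservative} learner predicts the sign of $\bW_t\bullet\bZ_t$, breaking ties arbitrarily. It passes the loss $-y_t\bZ_t$ to Algorithm~\ref{alg:main} only after a mistake.
\item The \emph{randomized} learner predicts $1$ with probability $(1+\bW_t\bullet\bZ_t)/2$. It passes the loss $-y_t\bZ_t$ in every round.
\end{itemize}
Neither uses a margin parameter. For $I\subseteq[T]$, put
\[
\Rad_\cX(I)=\Ex_\xi\max_{\bX\in\cX}\sum_{t\in I}\xi_t\bX_{i_tj_t}.
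\]

\begin{theorem}\label{th:omc}
The following hold for all side information.
\begin{itemize}
\item[(a)] Let $I$ be the set of the $M$ rounds in which the conservative learner errs. For all $\bX\in\cX$ and all $\gamma>0$,
\[
M\le\mathrm{hloss}(\bX,\gamma)+O\Big(\frac1\gamma\min\Big\{\sqrt{\widehat{\mathcal D}M},\ \ln^{7/2}(m+n)\,\Rad_\cX(I)\Big\}\Big).
\]
\item[(b)] On every sequence, the randomized learner satisfies
\[
\Ex M-\min_{\bX\in\cX}\sum_{t=1}^T\frac{|y_t-\bX_{i_tj_t}|}2\le O\big(\ln^{7/2}(m+n)\,\Rad_\cX([T])\big).
\]
For every sequence of queries and every learner, even one given the queries in advance, some labels make the left side at least $\frac12\Rad_\cX([T])$.
\end{itemize}
\end{theorem}
\begin{proof}
The labels can be absorbed into the random signs, so the complexity \eqref{eq:rad} of the losses $(-y_t\bZ_t)_{t\in I}$ is $\Rad_\cX(I)$. Also $\|\vect(\bZ_t)\|_1=1$.

(a) In a mistaken round, the loss $-y_t\bZ_t\bullet\bW_t$ is nonnegative. The regret of Algorithm~\ref{alg:main} is therefore at least $\sum_{t\in I}y_t\bX_{i_tj_t}\ge\gamma(M-\mathrm{hloss}(\bX,\gamma))$. Now apply \eqref{eq:new}.

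(b) The mistake probability is $(1-y_t\bW_t\bullet\bZ_t)/2$, and $|y_t-x|=1-y_tx$ for $|x|\le1$. So the left side is half the regret of Algorithm~\ref{alg:main}, and \eqref{eq:new} applies. Under uniformly random labels every learner makes $T/2$ mistakes on average, while the minimum has mean $T/2-\Rad_\cX([T])/2$.
\qed
\end{proof}

The first term in (a) gives $M\le2\,\mathrm{hloss}(\bX,\gamma)+O(\widehat{\mathcal D}/\gamma^2)$. This is the mistake bound of \cite{liu}, now for all $\gamma$ at once.

\begin{remark}
Each choice of $p$ in \eqref{eq:sigma} gives an explicit bound. For instance, suppose $M>0$, and let $\bm\Pi=\frac1{2M}\sum_{t\in I}(\be_{i_t}\be_{i_t}^\top+\be_{m+j_t}\be_{m+j_t}^\top)$. Take $\bA(p)=\frac12(\bm\Pi+\bGa^2/\widehat{\mathcal D})$. Its inverse $\bm K$ is block diagonal, so $\bW\bullet\bZ_t\bm K\bZ_t\le(\bm K_{i_t,i_t}+\bm K_{m+j_t,m+j_t})/4$. Thus the square function of the losses is at most $\sqrt{M\mathcal D_I}$, where $\mathcal D_I=\Tr(\bm\Pi(\bm\Pi+\bGa^2/\widehat{\mathcal D})^{-1})$. The proof of (a) then gives
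\[
M\le2\,\mathrm{hloss}(\bX,\gamma)+O\big(\ln^6(m+n)\,\mathcal D_I/\gamma^2\big).
\]
Here $\mathcal D_I$ is at most $\widehat{\mathcal D}$, and at most the number of rows and columns that contain a mistake.
\end{remark}

\section{Application to online similarity prediction with side information}\label{sec:sim}
Since Theorem~\ref{th:main} allows dense losses, many pairs can be queried at once. Let a graph on $[n]$ with Laplacian $\bm\Lambda$ be given, together with a number $\varphi>0$. In round $t$ the learner receives a set $Q_t$ of pairs of distinct vertices, and must declare each pair similar or dissimilar. It then sees the labels $y_{t,ij}\in\{-1,1\}$, where $1$ means similar. It competes with all partitions of $[n]$, into any number of classes, that cut at most $\varphi$ edges.

Consider the packing set
\[
\cK=\{\bW\succeq0:\ \bW_{ii}\le1\text{ for all }i,\ \bm\Lambda\bullet\bW\le2\varphi\},
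\]
and let $\cK'$ consist of its entrywise nonnegative members. The learner runs Algorithm~\ref{alg:main} on $\cK'$, as in Remark~\ref{rem:subset}, with losses
\[
\bL_t=-\frac12\sum_{\{i,j\}\in Q_t}y_{t,ij}(\be_i\be_j^\top+\be_j\be_i^\top).
\]
It declares $\{i,j\}$ similar with probability $(\bW_t)_{ij}$.

\begin{corollary}
The expected number of errors exceeds that of the best partition cutting at most $\varphi$ edges by at most $O(\ln^3(2n)\,\sigma_T)$. This is $O(\ln^{7/2}(2n)\,\Rad_T)$, and it is also
\[
O\Big(\ln^3(2n)\,\inf_{\bm D}\ \Tr(\bm D)\,\Big\|\sum_t(\bm D^{-1/2}\bL_t\bm D^{-1/2})^2\Big\|_{\rm op}^{1/2}\Big),
\]
where $\bm D$ ranges over positive definite diagonal matrices.
\end{corollary}
\begin{proof}
Given a partition, let $\bW^*_{ij}$ be $1$ if $i$ and $j$ share a class, and $0$ otherwise. This is a Gram matrix, and $\bm\Lambda\bullet\bW^*$ is twice the number of cut edges, so $\bW^*\in\cK'$. Predicting with $\bW\in\cK'$ in round $t$ causes $\bL_t\bullet\bW$ expected errors plus the number of positive labels. The excess is therefore at most the regret. Apply Theorem~\ref{th:main}, and then \eqref{eq:spectral} with $\bA(p)=\bm D/\Tr(\bm D)$.
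\qed
\end{proof}

\section{Conclusion}
For OSDP with bounded $\bGa$-trace norm, one algorithm attains both the worst-case bound of \cite{liu} and, up to a factor $O(\ln^{7/2}N)$, the empirical Rademacher complexity of every loss sequence. We have not determined the best exponent of the logarithm, which lies between $1/2$ and $7/2$. We also have not optimized the constants or the cost of a round.

\appendix
\section{Appendix}
\begin{lemma}[Khintchine--Kahane inequalities]\label{lem:kk}
Let $x_1,\dots,x_T$ be vectors in a Euclidean space and let $\zeta=\|\sum_t\xi_tx_t\|$. Then $\Ex\zeta^2\le2(\Ex\zeta)^2$, and $(\Ex\zeta^s)^{1/s}\le\sqrt{s-1}\,(\Ex\zeta^2)^{1/2}$ for all $s\ge2$.
\end{lemma}
The first inequality is proved in \cite{lo}. The second follows from the scalar case \cite[Chapter 9]{odonnell}, applied to each coordinate, and the triangle inequality in $L_{s/2}$.

The following lemma is the regret bound of \cite{liu} in the form we need. We include a short proof that covers indefinite losses of varying size.

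\begin{lemma}\label{lem:logdet}
Let $\cK=\cK_{\bGa,\beta,\tau}$ and $B>0$, and put $\epsilon=\beta/\rho$ and $\eta=\rho\tau/(\beta B)$. If $\theta_T\le B$, then the predictions
\[
\bW_t=\argmin_{\bW\in\cK}\Big\{-\ln\det(\bGa\bW\bGa+\epsilon\bE)+\eta\sum_{s<t}\bL_s\bullet\bW\Big\}
\]
have regret at most $5B$.
\end{lemma}
\begin{proof}
Since $0\le\ln\det(\bE+\bGa\bW\bGa/\epsilon)\le\tau/\epsilon$, the regularizer varies by at most $\tau/\epsilon$ on $\cK$. Its second derivative in a symmetric direction $\bm H$ is $\|\bX^{-1/2}\bm H\bX^{-1/2}\|_F^2$, where $\bX=\bW+\epsilon\bGa^{-2}$. The diagonal entries of $\bX$ are at most $2\beta$, and
\[
|\bm H_{ij}|\le\sqrt{\bX_{ii}\bX_{jj}}\;\|\bX^{-1/2}\bm H\bX^{-1/2}\|_F .
\]
So the regularizer is $1/(4\beta^2)$-strongly convex for the entrywise maximum norm. The standard FTRL bound \cite[Theorem 2.11]{ss} gives regret at most
\[
\frac{\tau}{\epsilon\eta}+4\beta^2\eta\sum_t\|\vect(\bL_t)\|_1^2=B+\frac{4\theta_T^2}{B}\le5B .
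\]
\qed
\end{proof}

\end{document}
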